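# Reusing one Monte Carlo run for nearby strongly log-concave posteriors at dimension-free cost

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Bayesian Lasso; coupling; cross-validation; log-concave sampling; prior sensitivity; query complexity.

*MSC 2020:* Primary 62F15; secondary 65C05, 68Q25.

*Abstract:* Prior sensitivity analysis and cross-validation require draws from many posteriors near one that has already been analysed. This paper shows that a stored Monte Carlo run, generated in polynomial time, can be edited into a highly accurate draw from any such posterior. Both posteriors must be strongly log-concave, and the first must have a smooth log-density apart from a separable Lipschitz penalty. If $D$ bounds the standardized change in the score and the slope of the penalty, the editing uses order $D^2$ evaluations of single likelihood terms, up to condition numbers and logarithmic factors. There is no further dependence on the dimension or the sample size, not even a logarithmic one. A matching lower bound shows that order $D^2$ such evaluations are necessary in the worst case, unless the preliminary computation is exponential in $D^2$.

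*Résumé:* Cet article montre qu'une trajectoire de Monte Carlo enregistrée peut être transformée en un tirage très précis d'une loi a posteriori voisine. Les deux lois sont supposées fortement log-concaves, et la première régulière à une pénalité séparable lipschitzienne près. Si $D$ majore la variation normalisée du score et la pente de la pénalité, le nombre de termes de vraisemblance à évaluer est d'ordre $D^2$, aux conditionnements et à des logarithmes près, sans autre dépendance en la dimension ou la taille de l'échantillon. Cet ordre est optimal dans le pire cas, sauf précalcul exponentiel.

## 1. INTRODUCTION AND MOTIVATION

A careful Bayesian analysis involves many posterior distributions. The prior is varied to see whether the conclusions survive, and observations are withheld to see whether they can be predicted. Bornn, Doucet & Gottardo (2010) proposed to reach these posteriors from a single one by sequential Monte Carlo (SMC). They argued that reusing earlier samples should be cheaper than restarting Markov chain Monte Carlo (MCMC), and proved that tempering gives case-deletion weights finite moments in the linear model. They did not bound the cost, and they observed that a grid over several hyperparameters is exponentially large. We take up the question behind their proposal: once one posterior has been paid for, what is the price of the next?

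The two standard tools have different weaknesses. Importance sampling typically needs a number of draws exponential in the Kullback–Leibler divergence (Chatterjee & Diaconis, 2018). For a normal distribution shifted by $D$ standard deviations, this is about $e^{D^2/2}$.

Markov moves avoid the exponential, but their known costs grow with the dimension $d$. For smooth, well-conditioned targets, Chen, Chewi, Lu & Zhang (2026a) reach high accuracy with about $d^{1/5}$ gradients. OpenAI (2026) obtains $C_\nu d^{\nu}$ at fixed accuracy for every $\nu>0$, a result extended by Guo et al. (2026). OpenAI also proves that order $\log d$ queries are necessary when starting afresh. When the cost is counted in individual likelihood terms, of which there are $n$, Chen, Chewi, Daskalakis & Rakhlin (2026) obtain about $n+\sqrt{nd}$. The online sampler of Lee, Mangoubi & Vishnoi (2019) does reuse earlier work, and nearly removes $n$, but remains polynomial in $d$ and the inverse accuracy.

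We show that both weaknesses can be avoided for the strongly log-concave models of Section 2. We store a record of one run for the original posterior. Any posterior within distance $D$ can then be sampled to total variation error $\epsilon$ using
$$D^2\,\mathrm{polylog}(D/\epsilon)$$
evaluations of single likelihood terms, when the condition numbers are bounded (Theorem 1). The record is made before the new prior or the deleted observations are known. The order $D^2$ is optimal for this cost measure, even after a preliminary computation of size $e^{cD^2}$ (Theorem 2).

The closest upper bound is that of Gopi, Lee & Liu (2022), who sample a convex Lipschitz perturbation of a reference distribution with a dimension-free number of queries to the perturbation. Their algorithm draws from conditionals of the reference at locations that depend on the perturbation. These draws are free for a normal reference, but in our problem they are the expensive part. We use only draws made in advance. The idea of editing a stored run through a coupling appears in Feng et al. (2019) for discrete graphical models and in Ullah et al. (2021) for machine unlearning. Our contribution is a coupling that remains near the stored run, with exponentially small error per step, in every dimension.

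Section 2 develops the algorithm and states its guarantee. Section 3 treats prior sensitivity and gives the lower bound. Section 4 treats cross-validation, and Section 5 discusses the scope of the results. The proofs of the theorems are in the Appendix.

## 2. REPLAY ALGORITHMS

Let $\pi_0\propto e^{-V_0}$ be the original posterior on $\mathbb R^d$ and $\pi_1\propto e^{-V_1}$ the new one, where
$$V_0(\theta)=U(\theta)+\sum_{j=1}^d r(\theta_j),\qquad U=\frac1n\sum_{i=1}^n v_i,\qquad V_1=V_0+g. \tag{1}$$
Typically $v_i$ is $n$ times the negative log-likelihood of observation $i$, plus any smooth part of the negative log-prior. We write $|\cdot|$ for the Euclidean norm and make the following assumptions.

**(A1)** $V_0$ and $V_1$ are 1-strongly convex.

**(A2)** The $v_i$ and $r$ are convex and $C^2$, with $\nabla^2U\preceq\kappa I$, $\nabla^2v_i\preceq\bar\kappa I$, $|r'|\le\lambda$ and $r''\le\Lambda$, where $1\le\kappa\le\bar\kappa$.

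**(A3)** $g$ is $C^1$ and $|\nabla g|\le b$ for a $\beta$-Lipschitz function $b$ with $\beta\le\kappa$. The number $D$ satisfies
$$D\ge\max\{1,\ \lambda,\ \beta,\ (E_{\pi_0}b^2)^{1/2}\}.$$

A general strong convexity constant $\alpha$ is reduced to 1 by working with $\sqrt\alpha\,\theta$. When $b=|\nabla g|$, the quantity $E_{\pi_0}b^2$ is the Fisher divergence between the posteriors. The constant $\Lambda$ will affect only the preliminary run, so $r$ may approximate a Lasso penalty arbitrarily well.

The run we store is a proximal sampler (Lee, Shen & Tian, 2021). For $h>0$ put
$$p_z(\theta)\propto\pi_0(\theta)e^{-|\theta-z|^2/(2h)},\qquad q_z(\theta)\propto\pi_1(\theta)e^{-|\theta-z|^2/(2h)}.$$
From the state $z$, the sampler for $\pi_0$ draws $\theta\sim p_z$ and moves to $\theta+\sqrt h\,\xi$, with $\xi\sim N(0,I)$. Suppose the sampler for $\pi_1$ is at $z+\Delta$. We want to produce its next state by a small change to the stored move.

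We first transport $\theta$. Let $\gamma_c$ be the product density proportional to $\exp\{-\sum_jr(\theta_j)-|\theta-c|^2/(2h)\}$. Given an anchor point $\theta^\circ$, put $c=z-h\nabla U(\theta^\circ)$, and let $T$ be the coordinatewise increasing map that carries $\gamma_c$ to $\gamma_{c+\Delta}$. Its Jacobian $T'$ is diagonal. If $r=0$, then $T\theta=\theta+\Delta$. Define
$$\phi(\theta)=U(T\theta)-U(\theta)-\langle\nabla U(\theta^\circ),T\theta-\theta\rangle+g(T\theta),\qquad F=\frac{e^{-\phi}}{E_{p_z}e^{-\phi}}. \tag{2}$$
We have $p_z\propto\gamma_c\,e^{-U+\langle\nabla U(\theta^\circ),\cdot\rangle}$ and $q_{z+\Delta}\propto\gamma_{c+\Delta}\,e^{-U+\langle\nabla U(\theta^\circ),\cdot\rangle-g}$. Hence $T$ carries $Fp_z$ to $q_{z+\Delta}$, that is,
$$E_{q_{z+\Delta}}\psi=E_{p_z}(\psi\circ T)+\mathrm{Cov}_{p_z}(F,\psi\circ T). \tag{3}$$

It remains to account for the covariance. Weighting by $F$ would let the weights degenerate over many steps. Rejecting $\theta$ in favour of a fresh draw would move the chain a distance of order $\sqrt{hd}$ from the stored run.

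We instead edit the noise $\xi$. If $\psi(u)=Ef(u+\sqrt h\,\xi)$, then multiplying the density of $\xi$ by $1+\langle w,\xi\rangle/\sqrt h$ changes $\psi(u)$ by exactly $\langle w,\nabla\psi(u)\rangle$. Apart from a negligible tail, one random reflection of $\xi$ achieves this multiplication. The representation of Helffer & Sjöstrand (1994) writes the covariance in (3) in the form $E\langle w,\nabla\psi\rangle$. Since the effect is *linear* in $w$, a single noisy but nearly unbiased estimate of $w$ suffices.

Random sign changes of this kind underlie skew-normal distributions (Azzalini, 1985) and the Barker proposal (Livingstone & Zanella, 2022). Reflections also drive bouncy particle samplers (Bouchard-Côté, Vollmer & Doucet, 2018; Chen, Chewi, Lu & Zhang, 2026b).

### 2.1. The Record

Fix $0<\epsilon<1/2$ and let $\ell=\log(2\kappa D/\epsilon)$. With a small absolute constant $c_1$ and then a large absolute constant $C_0$, set
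$$J=\lceil C_0\ell\rceil,\qquad R=2000DJ,\qquad h=\frac{c_1}{J\kappa^2R^2},\qquad K=\lceil J/h\rceil. \tag{4}$$
Draw $z_0$ from $\pi_0*N(0,hI)$. For $k=0,\dots,K-1$, block $k$ is generated from $z=z_k$ as follows.

1. Draw $\theta^\circ,\tilde\theta,\theta^{(1)},\dots,\theta^{(J)}$ independently from $p_z$, and compute $\nabla U(\theta^\circ)$.
2. Run the diffusion $dX_t=\nabla\log p_z(X_t)\,dt+\sqrt2\,dW_t$ from $X_0=\tilde\theta$ for an independent exponential time $\tau$ of mean $h$. Put $\theta=X_\tau$.
3. Take independent Poisson processes of rates $\bar\kappa$ and $\Lambda$ on $[0,\tau]$. To each point $t$ of the first, attach the matrix $I-\nabla^2v_i(X_t)/\bar\kappa$ with a fresh uniform index $i$. To each point of the second, attach $I-\mathrm{diag}\{r''(X_{t,j})\}/\Lambda$. Let $M$ be the product of these matrices, with later times on the left. Note that $\|M\|\le1$.
4. Draw $\xi\sim N(0,I)$ and put $z_{k+1}=\theta+\sqrt h\,\xi$.

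We keep the vectors and $M$, and discard the diffusion path. Block $K$ consists of an anchor $\theta^\circ$, its gradient $\nabla U(\theta^\circ)$, and $J$ groups $(\tilde\theta,\theta^{(1)},\dots,\theta^{(J)})$. All of its points are independent draws from $p_{z_K}$. Nothing in the record depends on $g$.

### 2.2. An Efficient Replay Algorithm

A *batch* $B$ consists of $m=\lceil J\bar\kappa/\kappa\rceil$ independent uniform indices, or of all $n$ indices if $m\ge n$. Let $U_B$ be the average of the $v_i$ over $B$. Let $\phi_B$ be defined by (2) with $U_B$ in place of $U$ and with the same map $T$.

We estimate $F(\tilde\theta)$ by truncated power series, a device also used by Gopi, Lee & Liu (2022). With independent batches $B_{jl}$ for $1\le j,l\le J$, put
$$Z_{jl}=\phi_{B_{jl}}(\tilde\theta)-\phi_{B_{jl}}(\theta^{(j)}),\qquad A_j=-\sum_{l=1}^J\frac{Z_{j1}\cdots Z_{jl}}{l!},\qquad \hat F=\Big[1+\sum_{j=1}^JA_1\cdots A_j\Big]_0^2, \tag{5}$$
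where the brackets denote projection onto $[0,2]$. The algorithm is as follows.

> Set $\Delta_0=0$.
>
> **for** $k=0,\dots,K-1$, using block $k$ and $\Delta=\Delta_k$, **do**
>
> - *Estimate:* Compute $\hat F$. With a fresh batch $B$, put $\hat v=\nabla\phi_B(\tilde\theta)$, and replace it by $0$ if $|\hat v|>1/(4\sqrt{hJ})$. Put $w=-h\hat F\,T'(\theta)M\hat v$.
> - *Reflect:* Put $\zeta=\langle w,\xi\rangle/|w|$. If $-\sqrt J\le\zeta\le0$, set $\xi'=\xi-2\zeta w/|w|$ with probability $|w||\zeta|/\sqrt h$. In all other cases, including $w=0$, set $\xi'=\xi$.
> - *Move:* Put $\Delta_{k+1}=T\theta-\theta+\sqrt h\,(\xi'-\xi)$.
>
> **end**
>
> *Output:* With $\Delta=\Delta_K$, go through the groups of block $K$, accepting each with probability $\hat F/2$. Return $T\tilde\theta$ for the first accepted group, or $z_K$ if there is none.

Lemma 2 in the Appendix gives $\|T'\|\le2$. Hence $|w|\le\sqrt{h/J}$, and the reflection probability is at most 1.

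**Theorem 1.** *Suppose that (A1)–(A3) hold and that $g$ is chosen independently of the record. For an absolute constant $C$:*

*(a) The output of the algorithm is within $\epsilon$ of $\pi_1$ in total variation.*

*(b) The algorithm evaluates $g$ or $\nabla g$ at most $C\kappa^2D^2\ell^5$ times. The number of evaluations of a single $v_i$ or $\nabla v_i$ is at most*
$$C\,\kappa D^2\ell^6\,\min\{n\kappa,\ \bar\kappa\ell\}. \tag{6}$$

*(c) The record contains at most $C\kappa^2D^2\ell^5$ vectors and matrices. Given the mode of $\pi_0$, it can be generated to total variation error $\epsilon$ with a number of arithmetic operations and of gradient and Hessian evaluations polynomial in $n,d,\bar\kappa,\Lambda,D$ and $1/\epsilon$. With such a record the error in (a) is at most $2\epsilon$.*

The proof is in the Appendix. The first term of the minimum in (6) says that $O(\kappa^2D^2\ell^6)$ passes through the data suffice in every dimension. The second says that $O(\kappa\bar\kappa D^2\ell^7)$ single observations suffice, however many there are.

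We work in exact real arithmetic. The map $T$ involves only univariate quantile functions determined by $r$, and needs no further access to the data. Dense matrices can also be avoided. After adjacent diagonal factors are merged, applying all $K$ matrices $M$ takes $O(\bar\kappa\ell)$ single-term Hessian–vector products on average.

## 3. PRIOR SENSITIVITY

When a prior $\nu_0$ is replaced by $\nu_1$, we have $g=\log(\nu_0/\nu_1)$, and normalizing constants play no role. One record serves every prior satisfying (A1) and (A3). This is an infinite-dimensional class, and no grid or ordering of the priors is needed.

Independent records give independent draws. Suppose we want the posterior mean of a function with values in $[0,1]$ under each of $t$ such priors. Take $\epsilon=\delta/2$ and $N=\lceil2\delta^{-2}\log(2t/\eta)\rceil$ records. By Theorem 1, Hoeffding's inequality and a union bound, all $t$ sample means are within $\delta$ of the truth with probability at least $1-\eta$. The preliminary work thus grows only logarithmically with the number of priors.

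### 3.1. Regularization Paths

Consider the model $\mathbf y\sim N(\mathbf X\theta,\sigma^2I)$, with $\sigma$ known and $\mathbf X$ of full column rank, and the prior proportional to $\exp(-\lambda_0\sum_j|\theta_j|)$. Replacing $|t|$ by $(t^2+s^2)^{1/2}$ changes the potential by between $0$ and $\lambda_0ds$. It therefore changes the posterior by at most $\lambda_0ds$ in total variation. We make this replacement in every posterior considered. Since (6) does not involve $\Lambda$, we may take $s$ small enough for the error to be below $\epsilon$.

Let $\alpha$ be the least eigenvalue of $\mathbf X^{\mathrm T}\mathbf X/\sigma^2$, and let the new prior give coefficient $j$ the penalty $\lambda_j\ge0$. After rescaling, Theorem 1 applies with $\kappa$ equal to the condition number of $\mathbf X^{\mathrm T}\mathbf X$, with constant $b$, and with
$$D^2=\max\Big\{1,\ \frac{\lambda_0^2}{\alpha},\ \frac1\alpha\sum_{j=1}^d(\lambda_j-\lambda_0)^2\Big\}.$$
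Equal $\lambda_j$ give the usual regularization path. With unequal $\lambda_j$, the number of evaluations depends only on the Euclidean size of the change, and not on how many hyperparameters are varied.

### 3.2. A Matching Lower Bound

One might hope that a richer record, or a path of intermediate distributions, would reduce the cost below $D^2$. This is impossible even when the only change is to the mean of a normal prior.

Consider any randomized two-stage procedure that learns about the model by evaluating single terms $v_i$, with their derivatives, at adaptively chosen points. In the first stage it does not know $g$, and it may store anything. In the second stage it is told $g$ completely and must return a draw.

**Theorem 2.** *There are absolute constants $c,D_0>0$ with the following property. Let $D\ge D_0$ and $n,d\ge D^2$. Suppose a procedure makes at most $e^{cD^2}$ evaluations in its first stage and at most $cD^2$ in its second. Then its total variation error exceeds $1/4$ on some instance of (A1)–(A3) with $\kappa=\bar\kappa=3$, $r=0$ and $g$ linear.*

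When $n$ and $d$ are polynomial in $D$, our record fits within the first-stage budget for large $D$. Theorems 1 and 2 then determine the worst-case cost of the second stage up to logarithmic factors.

## 4. CROSS-VALIDATION

Let $f_i$ be the negative log-likelihood of observation $i$, assumed convex, and let any smooth part of the prior be log-concave. Deleting a set $S$ corresponds to $g=-\sum_{i\in S}f_i$. The function $b=|\nabla g|$ is Lipschitz with constant $\beta=\sup_\theta\|\sum_{i\in S}\nabla^2f_i(\theta)\|\le\kappa$. Under (A2), Theorem 1 therefore applies whenever the case-deletion posterior is strongly log-concave. One record serves all testing sets that share the bounds in (A1) and (A3). No moment condition on the case-deletion weights is required.

### 4.1. Application to Bayesian Regression

Return to the model of Section 3.1. Let $\lambda_H$ be the largest eigenvalue of $\mathbf X_S(\mathbf X^{\mathrm T}\mathbf X)^{-1}\mathbf X_S^{\mathrm T}$, where $\mathbf X_S$ holds the deleted rows. The condition $\lambda_H<1/2$ is the familiar requirement for case-deletion weights to have finite variance (Epifani, MacEachern & Peruggia, 2008), and it motivates the tempering of Bornn, Doucet & Gottardo (2010). We obtain a cost bound for every $\lambda_H<1$.

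Let $e_{\min}$ and $e_{\max}$ be the extreme eigenvalues of $\mathbf X^{\mathrm T}\mathbf X$, and let $H_{\max}$ be the largest leverage of a single observation.

**Corollary 1.** *Suppose $\lambda_H<1$. Put $\alpha=(1-\lambda_H)e_{\min}/\sigma^2$, $\kappa=e_{\max}/(\sigma^2\alpha)$ and*
$$D^2=\max\Big\{1,\ \frac{\lambda_0^2}{\alpha},\ \kappa^2\lambda_H^2,\ \frac{\kappa\lambda_H}{\sigma^2}E_{\pi_0}|\mathbf y_S-\mathbf X_S\theta|^2\Big\},$$
*where $\pi_0$ is the smoothed full-data posterior. From its record, the case-deletion posterior can be sampled to total variation error $2\epsilon$ with $O(\kappa^2D^2\,nH_{\max}\,\ell^7)$ single-observation evaluations and $O(\kappa^2D^2\ell^5)$ evaluations on the testing set.*

*Proof.* We have $\mathbf X_S^{\mathrm T}\mathbf X_S\preceq\lambda_H\mathbf X^{\mathrm T}\mathbf X$. Hence both potentials are $\alpha$-strongly convex, and $\|\mathbf X_S\|^2\le\lambda_He_{\max}$. After rescaling, this gives $\beta\le\kappa\lambda_H$ and $b^2\le\kappa\lambda_H|\mathbf y_S-\mathbf X_S\theta|^2/\sigma^2$. Every row of $\mathbf X$ has squared norm at most $H_{\max}e_{\max}$, so we may take $\bar\kappa=\kappa nH_{\max}$. Apply Theorem 1 and add the smoothing error. ∎

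For a well-conditioned design with leverages of order $d/n$, about $dD^2$ rows are consulted in addition to the testing set, whatever the value of $n$.

## 5. EXTENSIONS AND CONCLUSIONS

For the models considered here, the dimension-dependent part of the evaluation cost can be paid once, before it is known which nearby posteriors will be wanted. The remaining cost is governed by the condition numbers and by the squared size of the perturbation. This gives a precise form to the principle of reuse advocated by Bornn, Doucet & Gottardo (2010).

The results have limits. The constants and logarithmic powers have not been optimized, and we make no claim about practical running times. The quantities $\kappa$, $\bar\kappa$ and $D$ may themselves grow with $d$ in a particular model, as $\bar\kappa$ does in regression. Theorem 2 concerns the dependence on $D$ when single terms are counted. If full gradients are counted and $D$ is a power of $d$, restarting with a subpolynomial sampler can be cheaper than replaying. Discrete model spaces, such as those of $g$-prior variable selection, are not covered, and neither is regression with unknown variance.

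Two questions seem natural. The first is whether independent draws from $\pi_0$, in place of a trajectory, permit a similar bound. The second is whether (A1) can be relaxed to a logarithmic Sobolev inequality, under which the two chains need not contract towards each other.

## APPENDIX

Throughout, $C$ denotes an absolute constant that does not depend on $c_1$ or $C_0$, and $\|\cdot\|_s$ is the $L^s$ norm of a random variable or vector. Put $G=\kappa R$, so that $hJG^2=c_1$. In particular $\lambda\sqrt{hJ}\le\sqrt{c_1}$. Since $\kappa D/\epsilon\le e^{J/C_0}$, a large $C_0$ makes $K^2e^{-J/4}$ smaller than any prescribed constant multiple of $\epsilon$.

We use four known facts. In the first three, $p$ is a density whose potential is $(1/h)$-strongly convex, for any $h>0$.

**(F1)** $\mathrm{Cov}_p(\theta)\preceq hI$. For every density $\mu$, the Wasserstein distance satisfies $W_2^2(\mu,p)\le2h\,\mathrm{KL}(\mu\|p)\le h^2E_\mu|\nabla\log(\mu/p)|^2$. These are the Brascamp–Lieb, Talagrand and logarithmic Sobolev inequalities; see Bakry, Gentil & Ledoux (2014).

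**(F2)** For $f\in C^1$ and even convex $\Psi$, we have $E_p\Psi(f-E_pf)\le E\Psi(2\sqrt h\,|\nabla f|\,\zeta)$, where $\zeta$ is an independent standard normal. In particular $\|f-E_pf\|_s\le2\sqrt{hs}\,\|\nabla f\|_s$ for $s\ge2$. This is the Gaussian inequality of Maurey and Pisier (Pisier, 1986), transferred to $p$ by the $\sqrt h$-Lipschitz transport map of Caffarelli (2000).

**(F3)** By the same transfer, an $a$-Lipschitz function $f\ge0$ satisfies $\|f\|_s\le E_pf+2a\sqrt{hs}$ for $s\ge2$.

**(F4)** Independent centred vectors with $|Y_i|\le a$ satisfy $\|\sum Y_i\|_s\le C\{(s\sum E|Y_i|^2)^{1/2}+sa\}$ for $s\ge2$, in any dimension (Pinelis, 1994, Theorem 4.1).

The first lemma is a randomized form of the Helffer–Sjöstrand representation.

**Lemma 1.** *Let $F,\psi\in C^1$, with $F,\nabla F\in L^2(p_z)$ and $\nabla\psi$ bounded. For a block generated at $z$,*
$$\mathrm{Cov}_{p_z}(F,\psi)=h\,E\langle M\nabla F(\tilde\theta),\nabla\psi(\theta)\rangle.$$

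*Proof.* Let $P_t$ be the semigroup of the diffusion. Its drift is $C^1$ with bounded derivative, so $X_t$ is differentiable in $X_0$. The Jacobian is $e^{-t/h}N_t$, where $\dot N_t=-\nabla^2V_0(X_t)N_t$ and $N_0=I$. Given the path, the mean of the Poisson product up to time $t$ solves the same equation, and so equals $N_t$. Integration by parts and ergodicity give
$$\mathrm{Cov}_{p_z}(F,\psi)=\int_0^\infty E_{p_z}\langle\nabla F,\nabla P_t\psi\rangle\,dt=\int_0^\infty e^{-t/h}E\langle N_t\nabla F(X_0),\nabla\psi(X_t)\rangle\,dt.$$
The claim follows because $\tau$ has density $h^{-1}e^{-t/h}$. ∎

**Lemma 2.** *If $\lambda\sqrt h\le1/10$, then for every $\theta$ and $j$,*
$$\tfrac12\le T'_{jj}\le2,\qquad|T'_{jj}-1|\le8\lambda|\Delta_j|,\qquad(T\theta-\theta)_j=(1-\omega_j)\Delta_j\ \text{ with }\ 0\le\omega_j\le4\lambda\sqrt h.$$

*Proof.* We may take $d=1$. Let $Q_c$ be the quantile function of $\gamma_c$. Put $L_c(u)=\gamma_c(Q_c(u))$ and $u_*=\min(u,1-u)$. At $\theta=Q_c(u)$ we have $T\theta=Q_{c+\Delta}(u)$ and $T'=L_c(u)/L_{c+\Delta}(u)$.

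The function $L_c$ vanishes at 0 and 1, and $L_c'=-(Q_c-c)/h-r'(Q_c)$ is decreasing. By concavity, $|L_c'|\le L_c/u_*$.

In the likelihood ratio order, $\gamma_c$ lies between $N(c-\lambda h,h)$ and $N(c+\lambda h,h)$. Thus $Q_c$ is within $\lambda h$ of the quantile function of $N(c,h)$. If $L$ denotes the function $L_c$ for $r=0$, we get $|L_c'-L'|\le2\lambda$, and hence $|L_c-L|\le2\lambda u_*$. Concavity gives $L\ge\{2/(\pi h)\}^{1/2}u_*$. Therefore $2/3\le L_c/L\le4/3$, which proves the first claim and shows that $L_c\ge u_*/(2\sqrt h)$.

Let $\bar r=E_{\gamma_c}r'$. Since the score has mean zero, $\partial_c\log\gamma_c=-(\log\gamma_c)'+\bar r-r'$. Differentiating the distribution function with respect to $c$ gives
$$\partial_cQ_c(u)=1-\omega_c(u),\qquad\omega_c(u)=\frac1{L_c(u)}\int_0^u\{\bar r-r'(Q_c(v))\}\,dv.$$
The integrand is nonincreasing, is bounded by $2\lambda$, and integrates to zero over $[0,1]$. Hence $0\le\omega_c\le2\lambda u_*/L_c\le4\lambda\sqrt h$, which proves the third claim.

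Finally, $\partial_c\log L_c=\bar r-r'(Q_c)-\omega_cL_c'$ is at most $4\lambda$ in absolute value. So $|T'-1|\le2|\log T'|\le8\lambda|\Delta|$. ∎

In particular $|T\theta-\theta|\le|\Delta|$. Let $\Omega=\mathrm{diag}\{\min(1,8\lambda|\Delta_j|)\}$ and $H_B(\theta)=|\Omega\{\nabla U_B(\theta)-\nabla U_B(\theta^\circ)\}|$. We call the state $(z,\Delta,\theta^\circ)$ *good* if
$$|\Delta|\le R,\qquad E_{p_z}b^2\le D^2J^2,\qquad\|H_B\|_J\le G. \tag{7}$$
Unless stated otherwise, norms are taken over $\theta\sim p_z$ and an independent batch $B$, with the state fixed.

**Lemma 3.** *(i) If $|\Delta|\le R$ and $\theta^\circ\sim p_z$, the last condition in (7) fails with probability at most $e^{-J}$.*

*(ii) In a good state, the functions $u_B=\phi_B-E_{p_z}\phi_B$ and $u=\phi-E_{p_z}\phi$ satisfy*
$$\|\nabla\phi_B\|_J\le CG,\qquad\|u_B\|_J\le\frac1{10e},\qquad E_{p_z}e^{4|u|}\le4.$$

*Proof.* Fix $\theta,\theta'$ and let $Y=\nabla v_i(\theta')-\nabla v_i(\theta)$ for a uniform index $i$. Then $|Y|\le\bar\kappa|\theta'-\theta|$. Convexity and smoothness give $E|Y|^2\le\bar\kappa\langle EY,\theta'-\theta\rangle\le\bar\kappa\kappa|\theta'-\theta|^2$. By (F4) and the choice of $m$,
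$$\{E_B|\nabla U_B(\theta')-\nabla U_B(\theta)|^J\}^{1/J}\le C\kappa|\theta'-\theta|. \tag{8}$$
This is immediate when $B$ contains all the indices. Letting $\theta'\to\theta$ shows that each column of $\nabla^2U_B(\theta)$ has $L^J$ norm at most $C\kappa$.

For (i), take norms over $\theta^\circ$ as well. Applying (F2) conditionally on $B$ gives $\|\partial_jU_B(\theta)-\partial_jU_B(\theta^\circ)\|_J\le C\kappa\sqrt{hJ}$. The triangle inequality in $L^{J/2}$ then gives
$$\|H_B\|_J\le C\kappa\sqrt{hJ}\,\Big(\sum_j\Omega_{jj}^2\Big)^{1/2}\le C\lambda\sqrt{hJ}\,G\le G/e$$
for small $c_1$. Markov's inequality proves (i).

For (ii), differentiation of (2) gives
$$\nabla\phi_B=T'\{\nabla U_B(T\theta)-\nabla U_B(\theta)+\nabla g(T\theta)\}+(T'-I)\{\nabla U_B(\theta)-\nabla U_B(\theta^\circ)\}.$$
Since $b(T\theta)\le b(\theta)+G$, Lemma 2 yields
$$|\nabla\phi_B|\le2|\nabla U_B(T\theta)-\nabla U_B(\theta)|+2b+2G+H_B.$$
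The first bound follows from (7), (8) and (F3). Then (F2), conditionally on $B$, gives $\|u_B\|_J\le C\sqrt{c_1}$, which is the second bound.

In the same way $|\nabla\phi|\le\Gamma:=4G+2b+H$, where $H$ is $H_B$ with $U$ in place of $U_B$. The function $\Gamma$ is $3\kappa$-Lipschitz, and its mean is at most $7G$ because $H\le E_BH_B$. By (F3), $E\exp\{\Gamma^2/(CG^2)\}\le2$. By (F2), $E\cosh(4u)\le E\exp(32h\Gamma^2)\le2$ for small $c_1$. ∎

**Lemma 4.** *In a good state, $\|E(\hat F\mid\tilde\theta)-F(\tilde\theta)\|_2\le Ce^{-J/4}$.*

*Proof.* Let $\bar u_B$ be the projection of $u_B$ onto $[-1/10,1/10]$. Put $\bar u=E_B\bar u_B$ and $\bar F=e^{-\bar u}/E_{p_z}e^{-\bar u}$. Lemma 3 gives $P(u_B\ne\bar u_B)\le e^{-J}$ and
$$\|u-\bar u\|_4\le\|u_B1\{|u_B|>1/10\}\|_4\le e^{-J/4}.$$
Now $|e^{-u}-e^{-\bar u}|\le|u-\bar u|\,e^{|u|+1/10}$, and both normalizing constants are at least $e^{-1/10}$. Hölder's inequality and Lemma 3 give $\|F-\bar F\|_2\le Ce^{-J/4}$.

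The estimator (5) is unchanged if $\phi_B$ is replaced by $u_B$. Let $\check F$ be the estimator obtained from $\bar u_B$ instead. Then $P(\check F\ne\hat F)\le2J^2e^{-J}$, so $\|\check F-\hat F\|_2\le Ce^{-J/4}$.

In $\check F$ we have $|Z_{jl}|\le1/5$ and $|A_j|\le e^{1/5}-1<1/4$, so the final projection has no effect. Given $\tilde\theta$, the $A_j$ are independent. Their common mean is
$$\mu=1-E_{\theta\sim p_z}e^{\bar u(\tilde\theta)-\bar u(\theta)}+O(5^{-J})=1-1/\bar F(\tilde\theta)+O(5^{-J}).$$
Hence $E(\check F\mid\tilde\theta)=\sum_{j=0}^J\mu^j=\bar F(\tilde\theta)+O(4^{-J})$. Combining the three estimates proves the lemma. ∎

**Lemma 5.** *Condition on a good state at step $k<K$. The law of $z_{k+1}+\Delta_{k+1}$ is within $Ce^{-J/4}$ of $q_{z+\Delta}*N(0,hI)$ in total variation, and*
$$|E\Delta_{k+1}|\le(1-h/2)|\Delta|+2hDJ. \tag{9}$$
*Given a good state at step $K$, the output is within $Ce^{-J/4}$ of $q_{z+\Delta}$.*

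*Proof.* Let $a=1/(4\sqrt{hJ})=G/(4\sqrt{c_1})$ be the truncation level for $\hat v$. For small $c_1$ we have $a\ge e\|\nabla\phi_B\|_J$, so $\|\hat v-\nabla\phi_B(\tilde\theta)\|_2\le ae^{-J/2}$. Put
$$w^*=hT'(\theta)M\nabla F(\tilde\theta)=-hF(\tilde\theta)T'(\theta)M\nabla\phi(\tilde\theta).$$
Given $\tilde\theta$, the three variables $\hat F$, $\hat v$ and $(\theta,M)$ are independent. Lemma 4 and the bound $\|F\|_2\le C$ give
$$E\,|E(w\mid\tilde\theta,\theta,M)-w^*|\le Cha\,e^{-J/4}\le C\sqrt h\,e^{-J/4}. \tag{10}$$

The noise $\xi$ is independent of $(\theta,w)$, and reflection preserves its law. Comparing the mass that leaves and enters each point shows that, given $(\theta,w)$, the density of $\xi'$ with respect to $N(0,I)$ is
$$x\mapsto1+h^{-1/2}\langle w,x\rangle\,1\{|\langle w,x\rangle|\le\sqrt J\,|w|\}. \tag{11}$$

Let $0\le f\le1$ be measurable and let $\psi(x)=Ef(x+\sqrt h\,\xi)$. Then $\nabla\psi(x)=h^{-1/2}E\{f(x+\sqrt h\,\xi)\xi\}$, and $|\nabla\psi|\le h^{-1/2}$. Removing the indicator in (11) changes the integral of such an $f$ by at most $e^{-J/2}$. Since $z_{k+1}+\Delta_{k+1}=T\theta+\sqrt h\,\xi'$, it follows from (10) and (11) that
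$$Ef(z_{k+1}+\Delta_{k+1})=E\psi(T\theta)+E\langle w^*,\nabla\psi(T\theta)\rangle+O(e^{-J/4}).$$
By Lemmas 2 and 3, Lemma 1 applies to $F$ and $\psi\circ T$. It identifies the second term as $\mathrm{Cov}_{p_z}(F,\psi\circ T)$. By (3), the first two terms add up to $E_{q_{z+\Delta}}\psi$, which proves the first claim.

Let $m_0(z)$ and $m_1(z)$ be the means of $p_z$ and $q_z$. From (11), with $\zeta$ standard normal,
$$E\{\sqrt h\,(\xi'-\xi)\mid w\}=w\,E(\zeta^21\{|\zeta|\le\sqrt J\}). \tag{12}$$
Lemma 1 and (3), with linear $\psi$, give $E(T\theta+w^*)=m_1(z+\Delta)$. Together with (10) and (12), this yields
$$|E\Delta_{k+1}-\{m_1(z+\Delta)-m_0(z)\}|\le C\sqrt h\,e^{-J/4}\le h.$$
The potential of $q_z$ is $(1+1/h)$-strongly convex, so (F1) gives $\nabla m_1=\mathrm{Cov}_{q_z}(\theta)/h\preceq(1+h)^{-1}I$. It also gives
$$|m_1(z)-m_0(z)|\le W_2(p_z,q_z)\le h(E_{p_z}b^2)^{1/2}\le hDJ.$$
These bounds prove (9).

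At step $K$ the trials are independent, and an accepted $\tilde\theta$ has density proportional to $E(\hat F\mid\tilde\theta)\,p_z$. By Lemma 4 this density is within $Ce^{-J/4}$ of $Fp_z$, and each trial succeeds with probability at least $1/3$. All trials fail with probability at most $(2/3)^J\le e^{-J/4}$. Since $T$ carries $Fp_z$ to $q_{z+\Delta}$, the last claim follows. ∎

*Proof of Theorem 1.* The history at step $k$ consists of $z_0$, the earlier blocks, the algorithm's earlier random choices, and the anchor of block $k$. It determines the state. Given $z_k$, the rest of block $k$ is independent of the history, so Lemma 5 holds conditionally on the history. Let $\nu$ be the first step at which the state is not good. We first show that
$$P(\nu\le K)\le3(K+1)e^{-J}. \tag{13}$$

The stored chain is stationary, so the average of $p_{z_k}$ is $\pi_0$. Jensen's inequality and (F3), applied to $\pi_0$, give
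$$E(E_{p_{z_k}}b^2)^{J/2}\le E_{\pi_0}b^J\le(3D\sqrt J)^J.$$
Thus the second condition in (7) fails at a given step with probability at most $e^{-J}$. By Lemma 3(i), the same bound holds for the event that the first condition holds and the third fails.

For the first condition, consider a good state and put $\rho=(D^2+|\Delta|^2)^{1/2}$. Let $\rho^+$ be its value at the next step. Write $\Delta_{k+1}=\Delta-\delta+s$, where $\delta_j=\omega_j\Delta_j$ as in Lemma 2 and $s=\sqrt h\,(\xi'-\xi)$. We have $|s|\le2\sqrt{hJ}\le1/4$, and (12) gives $|Es|\le\sqrt{h/J}$. Put
$$\eta=4\lambda\sqrt h\,R/D\le4\sqrt h\,R\le\tfrac16,\qquad Y=\langle\Delta,\delta\rangle/\rho,\qquad Z=\langle\Delta,s-\delta\rangle/\rho.$$
Lemma 2 gives $0\le Y\le\eta D$ and $|\delta|^2\le\eta\rho Y$. By concavity of the square root,
$$\rho^+-\rho\le Z+\frac{|s-\delta|^2}{2\rho}\le Z+\eta Y+\frac{|s|^2}\rho=:D\Xi.$$
Here $D|\Xi|\le Y+2|s|$, so $|\Xi|\le1$ and $D\Xi^2\le2\eta Y+32hJ$. Using $e^\Xi\le1+\Xi+\Xi^2$ and then $EY\le-EZ+\sqrt{h/J}$, we obtain
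$$D(Ee^\Xi-1)\le EZ+3\eta EY+36hJ\le(1-3\eta)EZ+\frac{12hR}{\sqrt J}+36hJ.$$
If $|\Delta|\ge R/2$, then (9) gives $EZ\le-hR/10$. The right side is then at most $hR(-0.05+12/\sqrt J+0.018)$, which is negative for large $C_0$. If $|\Delta|<R/2$, then $e^{\rho^+/D}\le e^{2+1000J}$. In both cases
$$Ee^{\rho^+/D}\le e^{\rho/D}+e^{2+1000J}.$$
At step $\min(\nu,K)$ the mean of $e^{\rho/D}$ is therefore at most $(K+1)e^{2+1000J}$. Since $|\Delta|>R$ implies $e^{\rho/D}>e^{2000J}$, we get $P(\nu\le K,\,|\Delta_\nu|>R)\le(K+1)e^{-J}$. This proves (13).

Let $\mu_k$ be the law of $z_k+\Delta_k$, and let $\mathcal P$ be the kernel $z\mapsto q_z*N(0,hI)$. By Lemma 5, the total variation distance between $\mu_{k+1}$ and $\mu_k\mathcal P$ is at most $Ce^{-J/4}+P(\nu\le K)$. The output step obeys the same bound. Summing these errors, the output is within $CK^2e^{-J/4}\le\epsilon/2$ of the result of $K+1$ exact proximal steps for $\pi_1$, started from $\pi_0$.

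For a 1-strongly log-concave target, each exact proximal step multiplies the Kullback–Leibler divergence by at most $(1+h)^{-2}$ (Chen, Chewi, Salim & Wibisono, 2022, Theorem 3). By (F1), $\mathrm{KL}(\pi_0\|\pi_1)\le D^2/2$. The final divergence is thus at most $D^2e^{-J}/2$, and Pinsker's inequality completes the proof of (a).

For (b), note that $K=O(\kappa^2D^2J^4)$. Each step uses $J^2+1$ batches, each costing $O(\min(n,m))$ evaluations, and evaluates $g$ or $\nabla g$ at $O(J)$ points. The output stage costs no more than $J$ steps. This gives the stated counts, and the size bound in (c) follows in the same way.

To generate the record we need one draw from $\pi_0$ and $O(KJ)$ draws from densities $p_z$. Their potentials are 1-strongly convex, with gradients that are Lipschitz with constant $L_*=\kappa+\Lambda+1/h$. Gradient descent followed by the Langevin algorithm samples each of them to any inverse polynomial total variation error in polynomial time (Dalalyan, 2017).

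Each diffusion is stationary, and satisfies $E|X_t-X_{t'}|^2\le4d|t-t'|+2dL_*|t-t'|^2$. Consider its continuously interpolated Euler scheme with mesh $t_0\le1/L_*$. By Girsanov's theorem, the Kullback–Leibler divergence between the two path laws on $[0,\tau]$ is at most $C\tau L_*^2dt_0$. An inverse polynomial mesh therefore suffices. Each block requires its path at only $1+h(\bar\kappa+\Lambda)$ times on average. We add the errors over the blocks, and abort if a sufficiently large polynomial budget is exceeded. This proves (c). ∎

*Proof of Theorem 2.* We plant exponentially many independent estimation problems in disjoint regions, and let the new prior select one. Each is a coin-bias problem of the kind used for stochastic optimization by Agarwal et al. (2012).

Let $k=\lfloor D^2/160000\rfloor$, and write $\theta'$ for the first $k$ coordinates of $\theta$. Take a maximal $D/4$-separated set $x_1,\dots,x_N$ in the ball of radius $D/2$ in $\mathbb R^k$. Comparing volumes gives $N\ge2^k$.

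Let $\chi(u)$ be $u_1$ times a fixed smooth radial cutoff, so that $\chi(u)=u_1$ for $|u|\le1/20$ and $\chi(u)=0$ for $|u|\ge1/10$. Then $\|\nabla^2\chi\|\le1/a$ for an absolute constant $a\le1/20$. For signs $s_{il}\in\{-1,1\}$, define
$$v_i(\theta)=|\theta|^2+aD^2\sum_{l=1}^Ns_{il}\,\chi\{(\theta'-x_l)/D\},\qquad g_l(\theta)=-2\langle x_l,\theta'\rangle.$$
The summands have disjoint supports. Hence $I\preceq\nabla^2v_i\preceq3I$, and one evaluation reveals at most one sign. Also $|\nabla g_l|\le D$, so (A1)–(A3) hold. Adding $g_l$ moves the mean of the prior $N(0,I/2)$ to $x_l$, padded with zeros.

Take $g=g_l$ and let $\bar s_l=n^{-1}\sum_is_{il}$. On the set $\{|\theta'-x_l|\le D/20\}$, the potential $V_1$ equals $|\theta-\mu|^2$ plus a constant, where $\mu=x_l-(aD\bar s_l/2)e_1$ and $e_1$ is the first coordinate vector. Since $|\mu-x_l|\le D/40$, the point $\mu$ is the mode of $\pi_1$.

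The potential separates into a function of $\theta'$ and a function of the other coordinates. Strong convexity and integration by parts give $E_{\pi_1}|\theta'-\mu'|^2\le k$, and the same bound holds under $N(\mu,I/2)$. By Markov's inequality, both laws give the above set probability at least $0.99$. They are proportional there, so their total variation distance is at most $0.01$.

Now put $A=8/a$ and take $D_0\ge2A$. Independently for each $l$, draw a uniform sign $\sigma_l$, and then draw $s_{1l},\dots,s_{nl}$ independently with mean $\sigma_lA/D$. Draw the index $l$ of the perturbation uniformly and independently.

Since $n\ge D^2$, Chebyshev's inequality gives $\sigma_l\bar s_l\ge A/(2D)$ with probability at least $0.99$. On that event, with $\Phi$ the standard normal distribution function,
$$\pi_1\{\sigma_l(\theta_1-x_{l1})<0\}\ge\Phi(2\sqrt2)-0.01\ge0.98.$$
A procedure with error at most $1/4$ on every instance therefore identifies $\sigma_l$ with probability at least $0.99\times0.73>0.7$.

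On the other hand, the first stage is independent of $l$. It sees a sign from column $l$ with probability at most $e^{cD^2}2^{-k}\le0.05$, for small $c$ and large $D_0$. If it sees none, that column retains its initial distribution. The second stage then reveals at most $cD^2$ of its signs, which are independent given $\sigma_l$.

The Kullback–Leibler divergence between the laws of these signs under $\sigma_l=1$ and $\sigma_l=-1$ is at most $C\,cD^2(A/D)^2=CcA^2$. For small $c$, Pinsker's inequality limits the conditional probability of identifying $\sigma_l$ to $0.55$. The overall probability is at most $0.6$, which is a contradiction. ∎
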